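# Even-if Explanations for Most Users: Exact Exponents, Thresholds and Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A semifactual explanation changes as many features as possible without changing a prediction. For neural networks it is NP-hard to find one, just as it is to find a counterfactual. We ask what it costs to serve all but a fixed fraction ε of the users of an arbitrary binary classifier, when the $n$ features are independent and identically distributed over $q$ values.

For uniform Boolean features, semifactuals cost $n^{(s/2+o(1))\sqrt n}$, where $\Phi(-s)+\Phi(-3s)=\varepsilon$ and $\Phi$ is the standard normal distribution function. For $q\ge3$, if the most likely value has probability $p\le 1/2$, a constant number of model evaluations suffices when $\varepsilon>p$, and the cost is $(q-1)^{(1+o(1))n}$ when $\varepsilon<p$. For $p>1/2$ we determine the exact exponential base. Counterfactuals cost $q^{(1+o(1))n}$ in every case. The lower bounds are unconditional for black-box algorithms, and hold for networks with one hidden layer under the randomized Strong Exponential Time Hypothesis (SETH).

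When $p<1/2$, we also give a polynomial-time algorithm that preserves the prediction while changing all but $O(1)$ features on average. Finally, user-specific preference rules leave the uniform Boolean exponent unchanged and, under SETH, force it even for perceptrons.

## 1. Introduction

Suppose that Bob is refused a scholarship. The committee may tell him "if only you had one more reference, you would have won". It may also tell him "even if most of your file had been different, you would have lost". The first answer is a counterfactual and the second is a semifactual [3].

Alfano et al. [1] formalized a semifactual as a farthest instance with the same prediction, mirroring the definition of a counterfactual as a nearest instance with a different one [2]. They found that the two notions have the same worst-case complexity: both are polynomial for perceptrons and free binary decision diagrams, and NP-complete for neural networks.

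A worst-case result shows that some applicant is hard to serve. The committee, however, has many applicants, and would like to know whether it can serve 99% of them. From this point of view the two notions behave differently.

**Example 1.** Applicants are described by four Boolean criteria. Model $\mathcal M_1$ accepts those who meet at least two. The accepted applicant $[1,1,0,0]$ has the semifactual $[0,0,1,1]$, which changes everything. The rejected applicant $[1,0,0,0]$ has semifactuals such as $[0,1,0,0]$, which keep two features.

Now let $\mathcal M_2$ accept a single hidden profile $\mathbf z\in\{0,1\}^n$. Every rejected applicant has $\mathbf z$ as the only counterfactual, so serving any of them requires finding $\mathbf z$. In contrast, all but two applicants obtain a semifactual by flipping every feature. □

A counterfactual must be found in the other class, which may be tiny. A semifactual must be found in the user's own class, and few users belong to a tiny class. We determine how much this asymmetry is worth.

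**Contributions.** Unless stated otherwise, features are i.i.d. over $q$ values, and the most likely value has probability $p$.

- We find the cost of computing exact semifactuals and counterfactuals for a $1-\varepsilon$ fraction of users, up to a factor $1+o(1)$ in the exponent (Theorem 1 and Table 1). Only the boundary case $\varepsilon=p\le1/2$ with $q\geq3$ is left out.
- For Boolean models and $n-r$ even, we determine exactly how many instances can be forced to keep at least $r$ features (Theorem 2).
- For $p<1/2$, we show how to preserve the prediction while changing all but $O(1)$ features on average, in polynomial time. This extends to dependent features whose conditional probabilities are at most $p$ and can be sampled (Theorem 3).
- For uniform Boolean features, we show that the preference rules of [1] do not increase the exponent. Under SETH, user-specific rules make perceptrons and decision diagrams as costly as neural networks (Theorem 4).

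| Features | Semifactuals | Counterfactuals |
|---|---|---|
| $q=2$, $p=1/2$ | $n^{s_\varepsilon\sqrt n/2}$ | $2^n$ |
| $q\ge3$, $p\le1/2$, $\varepsilon>p$ | $O(1)$ evaluations | $q^n$ |
| $q\ge3$, $p\le1/2$, $\varepsilon<p$ | $(q-1)^n$ | $q^n$ |
| $p>1/2$ | $\beta(\min\{2p-1,1/q\})^n$ | $q^n$ |

*Table 1. Cost of serving a $1-\varepsilon$ fraction of users, in the sense of Definition 1. The quantities $s_\varepsilon$ and $\beta$ are defined before Theorem 1.*

## 2. Preliminaries

**Classification Models.** Fix a set $\Sigma$ of $q\ge2$ values. A *model* is a function $\mathcal M:\Sigma^n\to\{0,1\}$. For $\Sigma=\{0,1\}$ we use the classes studied in [1]:

- A *perceptron* is a linear threshold function.
- An *FBDD* is a binary decision diagram that reads each feature at most once on each path.
- An *MLP* is a ReLU network with rational weights, whose output is 1 iff its final preactivation is nonnegative.

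For $q>2$, an MLP reads the one-hot encoding of its input. The size of a model is $|\mathcal M|$. A *black-box* algorithm accesses $\mathcal M$ only by evaluating it, at one step per evaluation.

**Explanations.** Let $d$ be the Hamming distance and let $\mathrm{agr}(\mathbf x,\mathbf y)=n-d(\mathbf x,\mathbf y)$. A *semifactual* of $\mathbf x$ is an instance $\mathbf y$ maximizing $d(\mathbf x,\mathbf y)$ subject to $\mathcal M(\mathbf y)=\mathcal M(\mathbf x)$. A *counterfactual* minimizes it subject to $\mathcal M(\mathbf y)\ne\mathcal M(\mathbf x)$. For Boolean $\mathbf x$, we write $|\mathbf x|$ for its number of ones and $\bar{\mathbf x}$ for its complement.

**Populations.** Users are drawn from $\pi^n$, where $\pi$ is a fixed distribution on $\Sigma$ with positive rational probabilities. We let $a_0$ be a most likely value and put $p=\pi(a_0)$. Algorithms may draw uniform integers from finite ranges.

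**Complexity Assumption.** We use SETH [5] in its randomized form: for every $\gamma>0$ there is a $k$ such that $k$-SAT on $m$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)m})$.

**Combinatorial Tools.** Let $B(j)=\sum_{i\le j}\binom ni$, where binomial coefficients outside $0\le i\le n$ are zero. Then $B(j)+B(n-1-j)=2^n$ for every integer $j$. Let $N_t(S)$ be the set of instances within distance $t$ of $S$. We use three classical results.

- *Kleitman [6].* A subset of $\{0,1\}^n$ with diameter at most $2w<n$ has at most $B(w)$ elements.
- *Harper [7].* If $S\subseteq\{0,1\}^n$ has size $(1-\lambda)B(j)+\lambda B(j+1)$, with $j\ge0$ and $0\le\lambda<1$, then
$$|N_t(S)|\ge(1-\lambda)B(j+t)+\lambda B(j+t+1).\tag{1}$$
Indeed, by Harper's theorem some minimizer consists of all vectors of weight at most $j$ and a fraction $\lambda$ of those of weight $j+1$. By double counting, the vectors above the latter fill at least a fraction $\lambda$ of every higher layer.
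- *McDiarmid [8].* For $S\subseteq\Sigma^n$ and $\mathbf x\sim\pi^n$, the bounded differences inequality gives
$$\Pr[\mathbf x\in S]\cdot\Pr[d(\mathbf x,S)\ge t]\le e^{-t^2/n}.\tag{2}$$

## 3. Even-if Explanations for Most Users

In the following problems the user is random, while the model remains arbitrary. The constant $\varepsilon\in(0,1)$ is fixed.

**Problem 1** [ε-SEMIFACTUAL]. Given $\mathcal M$ and $\mathbf x\sim\pi^n$, output a semifactual of $\mathbf x$. For all large $n$ and every model under consideration, the probability of failure, over $\mathbf x$ and the algorithm's random choices, must be at most $\varepsilon$.

**Problem 2** [ε-COUNTERFACTUAL]. The same task for counterfactuals, with the guarantee required for non-constant models.

**Definition 1 (Tight cost).** A problem has *tight cost* $T(n)$ if, for every $\eta\in(0,1)$:

1. some black-box algorithm solves it for all models in $O(T^{1+\eta})$ steps;
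2. no black-box algorithm solves it for all models with $O(T^{1-\eta})$ evaluations;
3. under SETH, no algorithm solves it for explicitly given MLPs with one hidden layer in time $T^{1-\eta}\,\mathrm{poly}(n+|\mathcal M|)$.

Let $s_\varepsilon>0$ be the unique solution of
$$\Phi(-s)+\Phi(-3s)=\varepsilon .$$
Let $\beta(\alpha)=2^{H(\alpha)}(q-1)^{1-\alpha}$, where $H$ is the binary entropy. This continuous function increases from $\beta(0)=q-1$ to its maximum $\beta(1/q)=q$.

**Theorem 1.** *Fix $\pi$ and $\varepsilon\in(0,1)$.*

*(i) If $q=2$ and $p=1/2$, then ε-SEMIFACTUAL has tight cost $n^{s_\varepsilon\sqrt n/2}$.*

*(ii) If $q\ge3$ and $p\le1/2$, then ε-SEMIFACTUAL is solvable with $O(1)$ evaluations and $O(n)$ steps when $\varepsilon>p$, and has tight cost $(q-1)^n$ when $\varepsilon<p$.*

*(iii) If $p>1/2$, then ε-SEMIFACTUAL has tight cost $\beta(\min\{2p-1,1/q\})^n$.*

*(iv) In all cases, ε-COUNTERFACTUAL has tight cost $q^n$.*

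We develop the ingredients first and assemble the proof at the end of the section.

**Rigidity.** The central quantity is the number of features that a semifactual leaves unchanged.

**Definition 2 (Rigidity).** The *rigidity* of $\mathbf x$ is
$$\mathrm{rig}_{\mathcal M}(\mathbf x)=\min\{\mathrm{agr}(\mathbf x,\mathbf y):\mathcal M(\mathbf y)=\mathcal M(\mathbf x)\}.$$

The number of instances that agree with $\mathbf x$ on fewer than $r$ features is
$$V(r)=\sum_{j<r}\binom nj(q-1)^{n-j}.$$
If $\mathrm{rig}_{\mathcal M}(\mathbf x)<r$, then enumerating these instances by increasing agreement finds all semifactuals of $\mathbf x$ in $V(r)\,\mathrm{poly}(n)$ steps. For fixed $s,\alpha>0$, standard binomial estimates give
$$V(s\sqrt n+O(1))=n^{(s/2+o(1))\sqrt n}\quad(q=2),\qquad V(\alpha n+O(1))=\beta(\min\{\alpha,1/q\})^{n}\,2^{o(n)}.\tag{3}$$

We therefore need to know how many users can have large rigidity.

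**Theorem 2.** *Let $\Sigma=\{0,1\}$, let $1\le r\le n$ with $n-r$ even, and put $w=(n-r)/2$. Every model has at most*
$$B(w)+B(w-r+1)$$
*instances of rigidity at least $r$. Equality holds for the perceptron $\mathcal T_w$ that outputs 1 iff $|\mathbf y|>w$.*

*Proof.* Let $S_c$ be the set of instances of class $c$ with rigidity at least $r$. Its diameter is at most $n-r=2w$, so $|S_c|\le B(w)$ by Kleitman's theorem.

For $\mathbf x\in S_0$, the ball of radius $r-1$ around $\bar{\mathbf x}$ lies in class 1. For $\mathbf x'\in S_1$, the ball of radius $r-1$ around $\bar{\mathbf x}'$ lies in class 0. The balls are disjoint, so $d(\mathbf x,\mathbf x')>t$, where $t=2r-2$. Thus $S_1$ is disjoint from $N_t(S_0)$.

If $|S_0|\le B(w-r+1)$, the bound follows. Otherwise write $|S_0|=(1-\lambda)B(j)+\lambda B(j+1)$ as in (1). Here $w-r+1\le j\le w$, and $\lambda=0$ if $j=w$. With $W(i)=B(i+t)-B(i)$, inequality (1) gives
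$$|S_0|+|S_1|\le 2^n-(1-\lambda)W(j)-\lambda W(j+1).$$
The difference $W(i+1)-W(i)=\binom n{i+t+1}-\binom n{i+1}$ is nonnegative when $2i+t+2\le n$ and nonpositive afterwards. Hence the minimum of $W$ on $[w-r+1,w]$ is attained at an endpoint. By the identity $B(i)+B(n-1-i)=2^n$,
$$W(w-r+1)=W(w)=2^n-B(w)-B(w-r+1),$$
which proves the bound.

For $\mathcal T_w$, class 0 has diameter $2w$, so its $B(w)$ members have rigidity at least $r$. The $B(w-r+1)$ instances with $|\bar{\mathbf x}|\le w-r+1$ lie in class 1, and everything within distance $r-1$ of $\bar{\mathbf x}$ lies in class 0. They too have rigidity at least $r$. □

**Example 2.** The model $\mathcal M_1$ of Example 1 is $\mathcal T_1$ with $n=4$. Its five rejected applicants and the applicant $[1,1,1,1]$ must keep at least two features. No model on four features has more than six such applicants. □

For other populations a coarser bound suffices.

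**Lemma 1.** *Let $\rho=\max\{2p-1,0\}$ and fix $\gamma,\varepsilon>0$. For all large $n$, every model satisfies $\Pr[\mathrm{rig}_{\mathcal M}(\mathbf x)\ge(\rho+\gamma)n]\le\varepsilon$.*

*Proof.* Otherwise one class contains a set $S$ of probability at least $\varepsilon/2$ whose members all have rigidity at least $(\rho+\gamma)n$.

Cut a circle of length 1 into half-open arcs of lengths $\pi(a)$. Read off the values at a uniform point and at its antipode. Both have law $\pi$, and they coincide with probability $\rho$. Taking $n$ independent copies gives a pair $\mathbf x,\mathbf x'$, each with law $\pi^n$.

With probability tending to 1, we have $\mathrm{agr}(\mathbf x,\mathbf x')<(\rho+\gamma/3)n$. By (2), also with probability tending to 1 uniformly in $S$, both instances lie within distance $\gamma n/3$ of $S$. So $S$ contains two instances with agreement below $(\rho+\gamma)n$, a contradiction. □

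**Lower bounds.** We next show that the enumeration cannot be shortened. We use pairwise independent hashing, familiar from [9], to spread the solutions of one formula over the whole instance space. A *counting model* outputs 1 iff at least $\tau$ of the features in a given set $I$ equal $a_0$.

**Lemma 2.** *Let $T(n)$ be $n^{c\sqrt n}$ or $2^{cn}$, with $c>0$ rational, and let $\varepsilon'>\varepsilon$. Suppose there are polynomial-time constructible counting models $\mathcal C_n$ and integers $r_n$ such that, for all large $n$,*
$$\Pr[\mathrm{rig}_{\mathcal C_n}(\mathbf x)\ge r_n]\ge\varepsilon'\qquad\text{and}\qquad V(r_n)\ge T(n).$$
*Then conditions 2 and 3 of Definition 1 hold for ε-SEMIFACTUAL and $T$.*

*Proof.* We may take $\eta$ rational. Let $\psi$ be a $k$-CNF formula on $m$ variables. Choose $n$ so that $(1-\eta/2)\log_2T(n)=(1+o(1))m$. Then $n=O(m^2)$, $\;V(r_n)/2^m\to\infty$, and
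$$T(n)^{1-\eta}\le2^{(1-\eta/2+o(1))m}.\tag{4}$$

Let $h(\mathbf y)\in\mathbb F_2^m$ be a uniformly random affine function of the one-hot encoding of $\mathbf y$. Its values at different instances are uniform and pairwise independent. Define
$$\mathcal M(\mathbf y)=\mathcal C_n(\mathbf y)\oplus\psi(h(\mathbf y)).$$
Draw $\mathbf x\sim\pi^n$ and run the supposed algorithm on $(\mathcal M,\mathbf x)$, obtaining $\mathbf y$. Accept iff $h(\mathbf x)$ or $h(\mathbf y)$ satisfies $\psi$.

*(Correctness.)* An unsatisfiable formula is never accepted. Suppose that $\omega$ satisfies $\psi$. For fixed $\mathbf x$, count the instances $\mathbf z$ with $\mathrm{agr}(\mathbf x,\mathbf z)<r_n$ and $h(\mathbf z)=\omega$. This count has mean $V(r_n)/2^m$ and variance at most its mean. By Chebyshev's inequality it is positive with probability $1-o(1)$.

So, with probability at least $\varepsilon'-\varepsilon-o(1)$, three events hold together: $\mathrm{rig}_{\mathcal C_n}(\mathbf x)\ge r_n$, such a $\mathbf z$ exists, and $\mathbf y$ is a semifactual for $\mathcal M$. Assume they hold, and assume $\psi(h(\mathbf x))=0$, since otherwise we accept.

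Rigidity gives $\mathcal C_n(\mathbf z)\ne\mathcal C_n(\mathbf x)$, so $\mathcal M(\mathbf z)=\mathcal M(\mathbf x)$. Therefore $\mathrm{agr}(\mathbf x,\mathbf y)\le\mathrm{agr}(\mathbf x,\mathbf z)<r_n$, and
$$\mathcal C_n(\mathbf y)\ne\mathcal C_n(\mathbf x)=\mathcal M(\mathbf x)=\mathcal M(\mathbf y).$$
Hence $\psi(h(\mathbf y))=1$ and we accept. A constant number of repetitions gives bounded error.

*(One hidden layer.)* The $j$-th bit of $h(\mathbf y)$ is the parity of an integer affine form $L_j(\mathbf y)\in\{0,\dots,n+1\}$. The value $\mathcal C_n(\mathbf y)$ is determined by another such form $L_0(\mathbf y)$. Put $\sigma(\mathbf y)=2\mathcal C_n(\mathbf y)-1$ and
$$F(\mathbf y)=-\sigma(\mathbf y)+\sum_{C\in\psi}2\sigma(\mathbf y)\,\mathbf 1[h(\mathbf y)\text{ falsifies }C].$$
Then $\mathcal M(\mathbf y)=1$ iff $F(\mathbf y)\ge0$.

Each summand depends on at most $k+1$ of the forms. Using them as digits in base $n+2$, we can write the summand as a function $G$ of a single integer affine form $L\in[0,R]$, where $R<(n+2)^{k+1}$. On the integers of this interval,
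$$G(L)=G(0)+\sum_{i=0}^{R-1}c_i\,\mathrm{relu}(L-i),$$
where $c_0=G(1)-G(0)$ and the other $c_i$ are second differences of $G$. So $\mathcal M$ is an MLP with one hidden layer, constructible in time $n^{O(k)}$.

By (4), a violation of condition 3 would solve $k$-SAT in time $2^{(1-\eta/2+o(1))m}$ for every $k$, contradicting SETH.

*(Black boxes.)* Replace $\psi$ by the indicator of a uniformly random hidden $\omega\in\{0,1\}^m$. Each evaluation of $\mathcal M$ costs one query to this indicator. By (4), a violation of condition 2 would hit $\omega$ with constant probability using $o(2^m)$ queries. But $Q$ queries hit $\omega$ with probability at most $Q/2^m$. □

**Categorical features.** Let $q\ge3$ and $p\le1/2$. Choose a common denominator $N$ of the probabilities $\pi(a)$ and put $j=pN$, so that $N\ge2j$. Cut $\mathbb Z_N$ into arcs of $N\pi(a)$ consecutive points. Let $\mathrm{val}$ map each point to the value of its arc, acting coordinatewise on vectors.

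For instances $\mathbf x,\mathbf x'$, let $\mathbf x*\mathbf x'$ be the instance whose $i$-th feature is the least value outside $\{x_i,x_i'\}$, in a fixed order of $\Sigma$. This operation is symmetric.

> **Algorithm 1.** Computing a semifactual with $O(1)$ evaluations
>
> **Input:** model $\mathcal M$, instance $\mathbf x$, integer $R$.
> **Output:** a semifactual of $\mathbf x$, or failure.
>
> 1. For each $i$, draw $u_i$ uniformly from the arc of $x_i$.
> 2. For $\ell=j,\dots,N-j$, return $\mathrm{val}(\mathbf u+\ell\mathbf 1)$ if it has class $\mathcal M(\mathbf x)$.
> 3. Repeat $R$ times: draw $\mathbf x'\sim\pi^n$ and return $\mathbf x*\mathbf x'$ if it has class $\mathcal M(\mathbf x)$.
> 4. Report failure.

Line 2 uses Katona's circle argument [10] to limit the loss in each class to $p$. Line 3 ensures that only one class suffers an appreciable loss.

**Lemma 3.** *For every $\delta\in(0,1)$, Algorithm 1 returns a semifactual with probability at least $1-p-2\delta-(1-\delta)^R$.*

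*Proof.* Every candidate differs from $\mathbf x$ in all features. At Line 2 this holds because no arc has more than $j$ points. So any returned instance is a semifactual.

The vector $\mathbf u$ is uniform on $\mathbb Z_N^n$. Call it *$c$-bad* if $\mathrm{val}(\mathbf u)$ has class $c$ and Line 2 fails. Among the $N$ shifts $\mathbf u+\ell\mathbf 1$ of a vector, any two $c$-bad ones are at circular distance less than $j$.

There are at most $j$ such shifts. To see this, place one at 0. The others lie in the pairs $\{i,i-j\}$ with $1\le i<j$, and each pair contains at most one of them because $N\ge2j$. Hence, for each $c$,
$$\Pr[\mathcal M(\mathbf x)=c\text{ and Line 2 fails}]\le j/N=p.\tag{5}$$

Let $S_c$ be the set of $\mathbf x$ of class $c$ with $\Pr_{\mathbf x'}[\mathcal M(\mathbf x*\mathbf x')=c]\le\delta$, and let $\nu_c$ be its probability. Draw $\mathbf x,\mathbf x'$ independently, and split the event $\{\mathbf x\in S_0,\ \mathbf x'\in S_1\}$ according to the class of $\mathbf x*\mathbf x'$. By symmetry of $*$, this gives
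$$\nu_0\nu_1\le\delta\nu_0+\delta\nu_1.$$
So $\nu_c\le2\delta$ for some $c$. By Line 3, that class contributes at most $2\delta+(1-\delta)^R$ to the failure probability. By (5), the other class contributes at most $p$. □

*Proof of Theorem 1.* (i) For rational $s>0$, choose $r=s\sqrt n+O(1)$ with $n-r$ even. By the central limit theorem, the bound of Theorem 2 divided by $2^n$ tends to $\Phi(-s)+\Phi(-3s)$.

If $s>s_\varepsilon$, the limit is below $\varepsilon$, so enumerating $V(r)$ instances solves the problem. If $s<s_\varepsilon$, the limit exceeds $\varepsilon$, so Lemma 2 applies to $\mathcal T_w$ with any rational $c<s/2$, by (3). Now let $s$ approach $s_\varepsilon$ from either side.

(ii) For $\varepsilon>p$, apply Lemma 3 with suitable constants $\delta$ and $R$. For $\varepsilon<p$, the upper bound follows from enumeration, Lemma 1 and (3), with $\gamma$ small. For the lower bound, apply Lemma 2 to the model that tests whether $y_1=a_0$. A fraction $p>\varepsilon$ of its users have rigidity at least 1, and $V(1)=(q-1)^n$.

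(iii) The upper bound again follows from enumeration, Lemma 1 and (3). For the lower bound, take a small rational $\gamma>0$ and the model that outputs 1 iff at least $(p-\gamma)n$ features equal $a_0$. Class 1 has probability $1-o(1)$, and any two of its members agree on at least $(2p-1-2\gamma)n$ features. Apply Lemma 2 and (3), and let $\gamma\to0$.

(iv) Exhaustive search gives the upper bound. For the lower bounds, repeat the construction of Lemma 2 with $T=q^n$ and $\mathcal C_n\equiv0$, so that $\mathcal M=\psi\circ h$. If $\psi$ is satisfiable, Chebyshev's inequality shows that some instance has class 1 with probability $1-o(1)$. In that case either $\psi(h(\mathbf x))=1$, or $\mathcal M$ is non-constant and every counterfactual $\mathbf y$ of $\mathbf x$ has $\psi(h(\mathbf y))=1$. The reduction thus accepts with probability at least $1-\varepsilon-o(1)$, and the rest of the argument is unchanged. □

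For example, serving 99% of uniform Boolean users costs about $n^{1.16\sqrt n}$ for semifactuals, against $2^n$ for counterfactuals. The two problems have the same tight cost exactly when $p\ge(q+1)/(2q)$. For Boolean features this means $p\ge3/4$.

## 4. Almost Maximal Changes in Polynomial Time

Let $p<1/2$. By Theorem 1(ii), giving exact semifactuals to more than a fraction $1-p$ of the users has exponential cost. We now show that this cost is spent on the last few features. Independence is not needed here.

**Definition 3 (Spread population).** A *$p$-spread population* is a distribution on $\Sigma^n$ specified by a law for the next feature after every prefix, where each law gives every value probability at most $p$. We assume that these laws can be sampled in polynomial time.

**Theorem 3.** *Fix a rational $p<1/2$ and put $\theta=p/(1-p)$. For every $p$-spread population, every model and every $\delta\in(0,1)$, the black-box Algorithm 2 runs in time $\mathrm{poly}(n,1/\delta)$ and returns $\mathbf y$ with $\mathcal M(\mathbf y)=\mathcal M(\mathbf x)$. For $\mathbf x$ drawn from the population and every $t\geq 1$,*
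$$\Pr[\mathrm{agr}(\mathbf x,\mathbf y)\ge t]\le3\theta^t+\delta.$$

With $\delta=1/n$, the expected number of unchanged features is at most $1+3p/(1-2p)$. For uniform ternary features this is at most 4, whatever the model and the dimension.

For a target class $c$ and a prefix $\mathbf w$, let $v(\mathbf w)$ be the probability that a random completion of $\mathbf w$ has class $c$. Steering by multiplicative changes in such probabilities is an idea of Etesami, Mahloujifar and Mahmoody [11], who use it to find nearby points. Our rule penalizes keeping a feature by the factor $\theta^2$.

> **Algorithm 2.** Changing almost every feature
>
> **Input:** model $\mathcal M$, instance $\mathbf x$, error $\delta$.
> **Output:** an instance of class $\mathcal M(\mathbf x)$.
>
> 1. Set $c=\mathcal M(\mathbf x)$, $\gamma=(\delta/6)^2$ and $\tau=\theta^2\gamma/(4n)$.
> 2. For $i=1,\dots,n$:
>    - estimate $v(y_1\cdots y_{i-1}a)$ within $\pm\tau$ for every $a\in\Sigma$, by sampling;
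>    - multiply the estimate for $a=x_i$ by $\theta^2$;
>    - let $y_i$ be a value with the largest resulting score.
> 3. Return $\mathbf y$ if $\mathcal M(\mathbf y)=c$, and $\mathbf x$ otherwise.

The analysis rests on a one-step inequality.

**Lemma 4.** *Let $\alpha,\alpha'$ be distributions on $\Sigma$ with all probabilities at most $p<1/2$. Let $v_a\ge0$, with $v=\sum_a\alpha'(a)v_a>0$. Put $g(b)=\max\{\theta^2v_b,\ \max_{a\ne b}v_a\}$. Then $\mathbb E_{b\sim\alpha}[v/g(b)]\le1$.*

*Proof.* Normalize so that $v=1$. Let $u=v_{a^*}\ge1$ be the largest of the $v_a$, and let $u'$ be the largest of the others. Then $1\le pu+(1-p)u'$. We have $g(b)=u$ for $b\ne a^*$, and $g(a^*)=\max\{\theta^2u,u'\}\le u$. So the expectation is at most
$$\frac{1-p}{u}+\frac{p}{\max\{\theta^2u,u'\}}.$$
If $u\ge1/\theta$, this is at most $(1-p+p\theta^{-2})/u=1/(\theta u)\le1$. If $1\le u\le1/\theta$, then $1-pu\ge p>0$, and it is at most
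$$\frac{1-p}{u}+\frac{p(1-p)}{1-pu}.$$
This function is convex on $[1,1/\theta]$ and equals 1 at both endpoints. □

*Proof of Theorem 3.* By Hoeffding's inequality, $O(\tau^{-2}\log(nq/\delta))$ samples per estimate make all estimates accurate with probability at least $1-\delta/2$. We may therefore analyse an idealized run in which inaccurate estimates are replaced by true values, and add $\delta/2$ at the end.

Fix a class $c$ of probability $\mu_c>0$. Run Line 2 with this fixed target on $\mathbf x$ drawn from the *whole* population. Let $v_i=v(y_1\cdots y_i)$, let $K_i$ count the agreements among the first $i$ features, and put
$$Z_i=\theta^{-2K_i}/v_i .$$
Freeze $Z$ as soon as $v_i<\gamma$.

Consider a step taken before freezing, and define $g$ as in Lemma 4 from the values $v(y_1\cdots y_{i-1}a)$. The best true score is $g(x_i)\ge\theta^2v_{i-1}\ge\theta^2\gamma$. The chosen value has true score at least
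$$g(x_i)-2\tau\ge\Big(1-\frac1{2n}\Big)g(x_i)>0.$$
The ratio $Z_i/Z_{i-1}$ equals $v_{i-1}$ divided by this true score. Given the past, $x_i$ takes each value with probability at most $p$. So Lemma 4 bounds the conditional expectation of the ratio by $(1-\frac1{2n})^{-1}$. Since $Z_0=1/\mu_c$, we obtain $\mathbb E Z_n\le2/\mu_c$.

If the process freezes, then $Z_n>1/\gamma$. Otherwise $v_n=1$, so $\mathcal M(\mathbf y)=c$ and $Z_n=\theta^{-2K_n}$. By Markov's inequality, the event "$\mathcal M(\mathbf y)\ne c$ or $K_n\ge t$" has probability at most $2\max\{\gamma,\theta^{2t}\}/\mu_c$. Its intersection with $\{\mathcal M(\mathbf x)=c\}$ thus has probability at most
$$\min\Big\{\mu_c,\ \frac{2\max\{\gamma,\theta^{2t}\}}{\mu_c}\Big\}\le\sqrt2\,(\sqrt\gamma+\theta^t).$$
Summing over both classes gives at most $3\theta^t+\delta/2$. □

The base $\theta$ cannot be improved, even with unlimited time and i.i.d. features. The witnesses are the classical Frankl families (see [12]). Let $j=\lfloor tp/(1-2p)\rfloor$ and $n\ge t+2j$. Let class 1 consist of the instances in which at least $t+j$ of the first $t+2j$ features equal $a_0$. All its members have rigidity at least $t$, and its probability is at least
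$$\binom{t+2j}{j}p^{t+j}(1-p)^j=\theta^t\Pr[\mathrm{Bin}(t+2j,p)=j]=\Omega(\theta^t/\sqrt t),$$
because $j$ is within 1 of the binomial mean.

## 5. Explanations under Preferences

We return to uniform Boolean features and recall the framework of [1].

**Syntax.** A *preference rule* has the form $\varphi_1\succ\cdots\succ\varphi_k\leftarrow\varphi_{k+1}\wedge\cdots\wedge\varphi_l$, where the $\varphi_i$ are feature literals and $l\ge k\ge2$.

**Semantics.** If an instance falsifies the body of a rule, its *degree* on that rule is 1. Otherwise its degree is the position of the first head literal it satisfies, or $\infty$ if there is none. An instance *dominates* another if its degree is no larger on every rule and smaller on some rule. A semifactual is *best* if no semifactual dominates it.

**Problem 3** [ε-BEST SEMIFACTUAL]. Given $\mathcal M$, a uniform $\mathbf x$ and a set of rules $\succ_{\mathbf x}$, output a best semifactual of $\mathbf x$. For all large $n$, the failure probability must be at most $\varepsilon$ for every model under consideration and every assignment of rule sets to users.

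**Theorem 4.** *Let $T(n)=n^{s_\varepsilon\sqrt n/2}$ and $\eta\in(0,1)$.*

*(i) A black-box algorithm solves ε-BEST SEMIFACTUAL for all models in time $T^{1+\eta}\,\mathrm{poly}(|{\succ_{\mathbf x}}|)$.*

*(ii) Under SETH, no algorithm solves it in time $T^{1-\eta}\,\mathrm{poly}(n+|\mathcal M|+|{\succ_{\mathbf x}}|)$, even for unit-weight perceptrons or for FBDDs.*

*Proof.* (i) The enumeration in Theorem 1(i) lists all semifactuals for a $1-\varepsilon$ fraction of users. Return one whose vector of degrees is lexicographically least. It cannot be dominated.

(ii) We encode a clause $\lambda_1\vee\cdots\vee\lambda_l$ by the rule
$$\lambda_1\succ\neg\lambda_1\leftarrow\neg\lambda_2\wedge\cdots\wedge\neg\lambda_l .$$
The degree is 1 when the clause holds and 2 otherwise. So if the rules encode a set of clauses and some semifactual satisfies them all, then every best semifactual does.

Choose a rational $s$ with $(1-\eta)s_\varepsilon<s<s_\varepsilon$. Take $r=s\sqrt n+O(1)$ with $n-r$ even, and put $w=(n-r)/2$. The model $\mathcal T_w$ is a unit-weight perceptron, and it has an FBDD of size $O(n^2)$ that counts ones. As in Theorem 1(i), a fraction at least $\varepsilon'>\varepsilon$ of its users have rigidity at least $r$.

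Fix such a user $\mathbf x$. Its semifactuals are the instances of its class nearest to $\bar{\mathbf x}$. For class 0 they arise by switching off ones of $\bar{\mathbf x}$ until the weight is $w$. For class 1 they arise by switching on zeros of $\bar{\mathbf x}$ until the weight is $w+1$. In both cases there is a pool $P$ of features such that a semifactual keeps an arbitrary subset of $P$ of size $\mathrm{rig}(\mathbf x)$ and changes everything else. Moreover, $|P|-\mathrm{rig}(\mathbf x)$ equals $w$ or $n-w-1$, so it is at least $w$.

Let $\ell=\lfloor\log_2(w/r)\rfloor$, so that $r\ell=(s/2+o(1))\sqrt n\log_2n$. Given a $k$-CNF formula $\psi$ on $m$ variables, take the least $n$ with $r\ell\ge m$. Then $r\ell=(1+o(1))m$. After padding, split the variables into $r$ groups of size $\ell$. Choose $r$ disjoint blocks of $2^\ell$ features in $P$, and identify the features of each block with the assignments to one group.

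Since $\mathbf x$ is known, "feature $i$ is kept" is a literal. Let $\succ_{\mathbf x}$ encode the following $n^{O(k)}$ clauses.

- In every block, some feature is kept.
- For every clause $C$ of $\psi$, consider each way of choosing one feature from every block that $C$ involves. If the corresponding assignments falsify $C$, then not all the chosen features are kept.

Any instance satisfying these clauses yields a solution of $\psi$, by choosing one kept feature in each block. Conversely, a solution of $\psi$ selects one feature in each block. At least $|P|-w\ge\mathrm{rig}(\mathbf x)$ features of $P$ lie outside the blocks, so this selection extends to a semifactual satisfying all the clauses.

Give the remaining users no rules. Draw $\mathbf x$, run the supposed algorithm, and check whether its output yields a solution. If $\psi$ is satisfiable, this succeeds with probability at least $\varepsilon'-\varepsilon$. The running time is $2^{((1-\eta)s_\varepsilon/s+o(1))m}$. The constant $(1-\eta)s_\varepsilon/s$ is below 1 and independent of $k$, contradicting SETH. □

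Thus, under SETH, the advantage of perceptrons and FBDDs over MLPs disappears once users bring their own rules, down to the leading constant of the exponent.

## 6. Final Discussion

**Related work.** Barceló et al. [2] proposed comparing model classes through the complexity of explanation queries. Alfano et al. [1] introduced the maximum-change semifactuals and the preference framework used here. The survey of Artelt, Olsen and Tierney [4] records only the worst-case results of [1] for this notion, and we know of no earlier bounds for most users.

Blanc et al. [13] obtain nearly tight query bounds for counterfactuals of monotone models, with lower bounds that hide a single point from a fixed user. Blanc, Lange and Tan [14] study guarantees for most instances for a different kind of explanation, based on certificates.

Concentration of measure is known to yield nearby adversarial examples when the target set is large [15], and such points can be found efficiently [11]. Those algorithms do not return optimal points. The quantity $(p/(1-p))^t$ is a classical bound for $t$-intersecting families, arising from Frankl's random walk method (see [12]). Theorem 3 attains this rate with an efficient black-box algorithm.

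**Limitations.** Theorem 1 concerns two classes, i.i.d. features and fixed $\varepsilon$, and does not treat $\varepsilon=p$ in case (ii). Its bounds are asymptotic. The networks in the lower bounds are constructed rather than trained, and the degree of their polynomial size grows as the exponent approaches its optimum. Theorem 4(ii) uses rules with bodies that depend on the user. We do not know whether one rule set shared by all users forces the same exponent.

**Conclusions.** Semifactuals and counterfactuals fall into the same worst-case complexity classes, but the cost of providing them to most users can differ exponentially. For counterfactuals, giving up on a fixed fraction of users leaves the exponent unchanged. For semifactuals, the cost ranges from constant to exponential, and it depends on the feature distribution only through the number of values and the probability of the most likely one.

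## References

[1] G. Alfano, S. Greco, D. Mandaglio, F. Parisi, R. Shahbazian, I. Trubitsyna, Even-if explanations: Formal foundations, priorities and complexity, arXiv:2401.10938, 2024.

[2] P. Barceló, M. Monet, J. Pérez, B. Subercaseaux, Model interpretability through the lens of computational complexity, NeurIPS, 2020.

[3] S. Aryal, M. T. Keane, Even if explanations: Prior work, desiderata & benchmarks for semi-factual XAI, IJCAI, 2023.

[4] A. Artelt, M. Olsen, K. Tierney, On the hardness of computing counterfactual and semi-factual explanations in XAI, TMLR, 2025; arXiv:2601.09455.

[5] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, J. Comput. Syst. Sci. 62 (2001).

[6] D. J. Kleitman, On a combinatorial conjecture of Erdős, J. Combin. Theory 1 (1966).

[7] L. H. Harper, Optimal numberings and isoperimetric problems on graphs, J. Combin. Theory 1 (1966).

[8] C. McDiarmid, On the method of bounded differences, Surveys in Combinatorics, 1989.

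[9] L. G. Valiant, V. V. Vazirani, NP is as easy as detecting unique solutions, Theoret. Comput. Sci. 47 (1986).

[10] G. O. H. Katona, A simple proof of the Erdős–Chao Ko–Rado theorem, J. Combin. Theory Ser. B 13 (1972).

[11] O. Etesami, S. Mahloujifar, M. Mahmoody, Computational concentration of measure: Optimal bounds, reductions, and more, SODA, 2020; arXiv:1907.05401.

[12] P. Frankl, S. J. Lee, M. Siggers, N. Tokushige, An Erdős–Ko–Rado theorem for cross t-intersecting families, arXiv:1303.0657, 2013.

[13] G. Blanc, C. Koch, J. Lange, L.-Y. Tan, A query-optimal algorithm for finding counterfactuals, ICML, 2022; arXiv:2207.07072.

[14] G. Blanc, J. Lange, L.-Y. Tan, Provably efficient, succinct, and precise explanations, NeurIPS, 2021.

[15] D. I. Diochnos, S. Mahloujifar, M. Mahmoody, Adversarial risk and robustness: General definitions and implications for the uniform distribution, NeurIPS, 2018.
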